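\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Guarantees for Submodular Programs\\
with Discounted Cooperative Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iyer and Bilmes showed that four hard submodular programs can be approximated
almost as well as their linear-cost versions when the cost is a low rank sum of
concave over modular functions. Their proof passes through a piece-wise linear
surrogate and then imports separate results on covering, bi-criterion covering,
knapsack and ratio problems. We give a short proof of the whole theorem that
imports none of them. One line of inequalities, obtained by rounding up to a
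breakpoint, reduces the cost to linear costs. One telescoping sum then supplies
all four linear-cost guarantees. The growth condition placed on the concave
functions in the original paper is not needed.
\end{abstract}

\section{Introduction}

Submodular functions describe both costs with volume discounts and utilities
with diminishing returns. For a function $h$ on the subsets of
$V=\{1,\dots,n\}$, write $h(j|S)=h(S\cup\{j\})-h(S)$ for the \emph{gain} of $j$
at $S$, which is zero if $j\in S$. We call $h$ \emph{monotone} if its gains are
nonnegative, and \emph{submodular} if $h(j|S)\ge h(j|S')$ whenever
$S\subseteq S'$ and $j\notin S'$. A \emph{modular} function has the form
$w(X)=\sum_{j\in X}w(j)$.

Let the cost $f$ and the utility $g$ be nonnegative, monotone and submodular,
and let $\mathcal C$ be a family of subsets of $V$. Iyer and Bilmes~\cite{IB19}
study the following programs.
\begin{align*}
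\text{Problem 1: }&\min\{f(X)\mid X\in\mathcal C\},\\
\text{Problem 2: }&\min\{f(X)\mid g(X)\ge c\},\\
\text{Problem 3: }&\max\{g(X)\mid f(X)\le b\},\\
\text{Problem 4: }&\min\{f(X)/g(X)\mid \emptyset\subset X\subset V\}.
\end{align*}
We assume that each is feasible with a finite optimum, reading a ratio with
denominator zero as $+\infty$. For general $f$, all four have polynomial
hardness of approximation (see \cite{IB13,BIWB16,IB19}). However, the costs
used for cooperative cuts, cooperative matchings and sensor placement
in~\cite{IB19} lie in a much smaller class.

\begin{definition}
A \emph{sum of concave over modular functions of rank $k$} is a function
$f(X)=\sum_{i=1}^k\psi_i(w_i(X))$, where each $w_i$ is nonnegative and modular
and each $\psi_i:[0,\infty)\to[0,\infty)$ is nondecreasing and concave.
\end{definition}

The main theorem of~\cite{IB19} (Theorem~4 there) says that for such $f$ their
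piece-wise linear approximation algorithm, PLA, loses only a factor
$1+\epsilon$ against the guarantees for linear costs. We reprove it as
Theorem~\ref{thm:main}. The theorem and the algorithm are theirs. Our
contribution is the proof, which rests on two observations.

\medskip\noindent
\textbf{Round the argument:} The line through two consecutive points of a
concave function sampled on a grid lies on or above the function at every grid
point. So it suffices to round $w_i(X)$ up to the grid. No tangent or surrogate
function has to be constructed.

\medskip\noindent
\textbf{Stop the greedy algorithm by value:} If the analysis stops the greedy
algorithm at a target value, the algorithm need not know the budget and never
rejects an element for exceeding it. One list of greedy sets then competes with
every set simultaneously, and Problems 2, 3 and 4 differ only in which entry is
selected.

\section{Background \& Existing Proofs}

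Let $X^*$ be an optimal set and $\hat X$ the output of an algorithm. For a
minimization problem, \emph{factor $\alpha$} means that $\hat X$ is feasible
and its objective value is at most $\alpha$ times that of $X^*$.
\emph{Bi-criterion factors $\sigma,\rho$} mean
\[
\begin{array}{lll}
f(\hat X)\le\sigma f(X^*), & g(\hat X)\ge\rho c & \text{in Problem 2},\\[2pt]
f(\hat X)\le\sigma b, & g(\hat X)\ge\rho g(X^*) & \text{in Problem 3}.
\end{array}
\]
A \emph{linear cost} is a function $L(X)=a+m(X)$ with $a\ge0$ and $m$
nonnegative and modular. Function evaluations and arithmetic operations take
unit time. The results below are recalled for comparison and are not used in
our proof.

\medskip\noindent
\textbf{Reduction to linear costs:} The proof in~\cite{IB19} interpolates each
$\psi_i$ on a geometric grid. It bounds the error by constructing the tangent
parallel to each chord and estimating the gap between the two lines with a
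growth condition $\psi_i(ty)\le t^\gamma\psi_i(y)$, $t\ge1$. It then writes the
interpolated cost as a minimum of linear costs and exchanges two optimizations.
The simplest earlier alternative we know for the error bound is that of
Magnanti and Stratila~\cite[Lemma~1]{MS12}. They use the lower envelope of the
tangents at the grid points, which are different lines from those of PLA.

\medskip\noindent
\textbf{Guarantees for linear costs:} Either reduction leaves four results to
be imported. Covering uses Wolsey's analysis of the greedy
algorithm~\cite{W82}. The knapsack problem uses Sviridenko's theorem~\cite{S04},
later reproved with less enumeration in~\cite{FNS20,KSS21}. Bi-criterion
covering is derived from the knapsack result by a search over
budgets~\cite{IB13}. The ratio problem uses a further greedy
analysis~\cite{BIWB16}; a version allowing the constant term $a$, which PLA
needs, is proved in~\cite[Theorem~2]{PHWV21}.

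\section{Simplified Analysis for Low-rank sums of concave-modular functions}

Call a set \emph{relevant} if it belongs to $\mathcal C$ in Problem 1; in
Problems 2--4 every set is relevant. Fix $\epsilon>0$ and bounds
$0<l_i\le u_i$ such that $w_i(X)\in\{0\}\cup[l_i,u_i]$ for all relevant $X$.
One may always take the least positive weight of $w_i$ for $l_i$ and $w_i(V)$
for $u_i$, or $l_i=u_i=1$ if $w_i=0$. The \emph{breakpoints} of $\psi_i$ are
\[
0,\quad l_i,\quad (1+\epsilon)l_i,\quad (1+\epsilon)^2l_i,\quad\dots,
\]
ending with the first that is at least $u_i$. They bound
$N_i=1+\lceil\log_{1+\epsilon}(u_i/l_i)\rceil$ consecutive intervals. Let the
\emph{chord} $\ell_i^j$ be the affine function that agrees with $\psi_i$ at
both ends of the $j$th interval. For $J=(j_1,\dots,j_k)$ with
$1\le j_i\le N_i$, put
\[
L_J(X)=\sum_{i=1}^k\ell_i^{j_i}(w_i(X)).
\]

\begin{lemma}\label{lem:round}
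Each $L_J$ is a linear cost, and each relevant set $X$ satisfies
\[
f(X)\le(1+\epsilon)L_J(X)\ \text{ for every }J,
\qquad
L_J(X)\le f(X)\ \text{ for some }J.
\]
\end{lemma}

\begin{proof}
By concavity, a chord $\ell$ of $\psi_i$ is at most $\psi_i$ on its own
interval and at least $\psi_i$ at every breakpoint. In particular
$\ell(0)\ge0$. Its slope is also nonnegative, so $L_J$ is a linear cost. Round
$y=w_i(X)$ up to the nearest breakpoint $\bar y$. Then
$\bar y\le(1+\epsilon)y$, so every chord $\ell$ of $\psi_i$ satisfies
\begin{equation}\label{eq:round}
\psi_i(y)\le\psi_i(\bar y)\le\ell(\bar y)\le(1+\epsilon)\ell(y).
\end{equation}
Summing over $i$ gives the first inequality. For the second, let $j_i$ index an
interval containing $w_i(X)$.
\end{proof}

Next fix a linear cost $L=a+m$. The \emph{greedy chain from $A$ within $U$}
starts at $S=A$. As long as some $j\in U$ has $g(j|S)>0$, it adds to $S$ such
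an element of least \emph{price} $m(j)/g(j|S)$. Let $\mathcal F(L)$ consist of
all sets of size at most three, together with all sets on the greedy chains
from $A$ within
\[
U_h(A)=\{j\in V: h(j|A)\le h(A)/3\},
\qquad\text{for } |A|=3 \text{ and } h\in\{g,m\}.
\]
There are $O(n^3)$ chains, so this list is computed in time $O(n^5)$. When $g$
is integer-valued, put $\lambda=\ln g(V)$ if $g(V)\ge3$, and $\lambda=1$
otherwise.

\begin{lemma}\label{lem:list}
Let $Y\subseteq V$.
\begin{enumerate}
\item[(a)] Some $X\in\mathcal F(L)$ has $L(X)\le L(Y)$ and
$g(X)\ge(1-1/e)g(Y)$. It can be taken different from $\emptyset$ and $V$ unless
it equals $Y$.
\item[(b)] If $g$ is integer-valued, some $X\in\mathcal F(L)$ has
$L(X)\le\lambda L(Y)$ and $g(X)\ge g(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $a\ge0$ and $\lambda\ge1$, it suffices to prove the bounds for $m$ in
place of $L$. In (b) we may assume that removing any element of $Y$ lowers
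$g(Y)$, so that $g(Y)\ge|Y|$ by submodularity and integrality. If $|Y|\le3$,
take $X=Y$.

Otherwise let $h=g$ in (a) and $h=m$ in (b). Form $A$ by picking three distinct
elements of $Y$ in turn, each of largest $h$-gain. For $j\in Y$, the gain
$h(j|A)$ is at most each of these three gains, whose sum is at most $h(A)$.
Hence $Y\subseteq U_h(A)$.

Let $A=S_0,S_1,\dots$ be the greedy chain within $U_h(A)$, and put
$d_t=g(Y)-g(S_t)$ and $M=m(Y\setminus A)$. Monotonicity and submodularity give
$d_t\le\sum_{j\in Y\setminus A}g(j|S_t)$. So the chain continues while $d_t>0$,
and the next price $p$ satisfies $p\,d_t\le M$, because $p\,g(j|S_t)\le m(j)$
for all $j\in Y$. If $d_{t+1}>0$, this step therefore costs
\[
p\,(d_t-d_{t+1})\le M(1-d_{t+1}/d_t)\le M\ln(d_t/d_{t+1}).
\]
Summing the steps,
\begin{equation}\label{eq:greedy}
m(S_t)\le m(A)+M\ln(d_0/d_t)\qquad\text{whenever }d_t>0.
\end{equation}

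(a) Take $X=S_t$ for the first $t$ with $d_t\le g(Y)/e$. If $t=0$, then
$X=A\subsetneq Y$ and we are done. Otherwise the last step gained at most
$g(A)/3\le g(A)/e$, so
\[
d_t>g(Y)/e-g(A)/e=d_0/e>0.
\]
Thus $A\subseteq X\ne V$, and \eqref{eq:greedy} gives $m(X)\le m(A)+M=m(Y)$.

(b) Take $X=S_t$ for the first $t$ with $d_t\le0$. Here $t\ge1$ because
$g(A)<g(Y)$. The last step cost at most $m(A)/3$, and $d_{t-1}\ge1$. Applying
\eqref{eq:greedy} to $S_{t-1}$ gives
\[
m(X)\le\tfrac43m(A)+M\ln g(Y)\le m(Y)\ln g(Y)\le\lambda\,m(Y),
\]
since $g(Y)\ge|Y|\ge4$ and $\ln4>4/3$.
\end{proof}

PLA now runs as follows. For every $J$ it replaces $f$ by $L_J$ in the given
problem and computes a solution $X_J$ of this subproblem. In Problem 1 the
solution is exact. In Problems 2--4 we take the best feasible member of
$\mathcal F(L_J)$, skipping $J$ if there is none. For the bi-criterion version
of Problem 2, feasibility here means $g(X)\ge(1-1/e)c$. The output $\hat X$ is
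the $X_J$ with the best subproblem value. (Selecting among the $X_J$ by the
true objective can only improve the result.)

\begin{theorem}[Iyer and Bilmes~\cite{IB19}]\label{thm:main}
Let $f$ be a sum of concave over modular functions of rank $k$. Then PLA has
\begin{enumerate}
\item[(i)] factor $1+\epsilon$ for Problem 1, provided linear costs can be
minimized exactly over $\mathcal C$;
\item[(ii)] bi-criterion factors $\sigma=1+\epsilon$, $\rho=1-1/e$ for Problems
2 and 3;
\item[(iii)] factor $(1+\epsilon)\lambda$ for Problem 2 with integer-valued
$g$, that is, $(1+\epsilon)\ln g(V)$ once $g(V)\ge3$;
\item[(iv)] factor $(1+\epsilon)e/(e-1)$ for Problem 4.
\end{enumerate}
If one subproblem takes time $T$ and $\epsilon\le1$, the total time is of order
\[
T\prod_{i=1}^kN_i\le
T\prod_{i=1}^k\Bigl(2+\frac1\epsilon\log_2\frac{u_i}{l_i}\Bigr),
\]
which is $O((1/\epsilon)^kT)$ for fixed $k$ and fixed ratios $u_i/l_i$.
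\end{theorem}

\begin{proof}
Write $\hat X=X_K$. By Lemma~\ref{lem:round}, choose $J$ with
$L_J(X^*)\le f(X^*)$. We apply Lemma~\ref{lem:list} with $L=L_J$ and $Y=X^*$.

In Problems 1 and 2 we have $L_J(X_J)\le\alpha L_J(X^*)$. Here $\alpha=1$ in
(i) by exactness, $\alpha=1$ in (ii) by Lemma~\ref{lem:list}(a), and
$\alpha=\lambda$ in (iii) by Lemma~\ref{lem:list}(b). The output meets the
required constraint by construction, and
\begin{equation}\label{eq:main}
\frac{f(\hat X)}{1+\epsilon}\le L_K(X_K)\le L_J(X_J)
\le\alpha L_J(X^*)\le\alpha f(X^*).
\end{equation}

In Problem 4, \eqref{eq:main} holds with each term divided by the value of $g$
at the set in that term, and with $\alpha=e/(e-1)$ by Lemma~\ref{lem:list}(a).

In Problem 3 we have $L_J(X^*)\le b$, so Lemma~\ref{lem:list}(a) shows that
$X_J$ exists and $g(\hat X)\ge g(X_J)\ge(1-1/e)g(X^*)$. Moreover
$f(\hat X)\le(1+\epsilon)L_K(X_K)\le(1+\epsilon)b$.

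Finally, there are $\prod_iN_i$ subproblems, and
$\log_2(1+\epsilon)\ge\epsilon$ for $\epsilon\le1$.
\end{proof}

The ingredients have clear precedents. Lemma~\ref{lem:round} is the counterpart
for chords of the tangent lemma of Magnanti and Stratila~\cite{MS12}, which
uses the same geometric grid and is also short. Rounding removes the
derivatives, the envelope and the separate treatment of $y=0$. Low rank concave
minimization was reduced to families of linear problems in~\cite{GR13,MiS13},
and the enumeration of linear pieces appears for cooperative cuts
in~\cite{KOJ13}.

The larger saving is Lemma~\ref{lem:list}, which replaces all four imported
results. Inequality~\eqref{eq:greedy} is the classical greedy covering estimate
(see Wolsey~\cite{W82}). The three-element seed and the use of $1/3<1/e$ are
due to Khuller, Moss and Naor~\cite{KMN99} and Sviridenko~\cite{S04}. Guessing
the costliest elements of an optimum is a standard device, and enumeration is
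combined with greedy set cover in~\cite{CKPW08,CFG12}. Greedy prefixes serve
several objectives at once in~\cite{PHWV21}, and seeded greedy runs are used to
approximate utility--cost Pareto frontiers in~\cite{VT26}. We claim only the
arrangement of these ideas into one argument, which needs no analysis of
rejected elements, no search over budgets and no separate analysis of ratios.

Our formulation makes explicit two conventions that~\cite{IB19} leaves
unstated. First, the factor $\log g(V)$ needs a normalization, since scaling
$g$ and $c$ together does not change Problem 2. We use the usual one,
integrality, and replace the factor by $1$ when it would be smaller. Second,
$0$ must be a breakpoint when $w_i(X)$ can vanish. To see this, let $V$ be the
disjoint union of two-element sets $P$ and $Q$, let $\mathcal C$ be the
nonempty sets, and let $f(X)=|X\cap P|+B\min\{|X\cap Q|,1\}$ with $B$ large. If
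the grids begin at $l_i=1$, every subproblem has cost $|X\cap P|+B$. Its
minimizers have true cost $B$, whereas the optimum is $1$.

Although the growth condition is unnecessary, its benefit is retained. If
$\psi_i(ty)\le t^\gamma\psi_i(y)$ for $t\ge1$, with $\gamma\ge0$, round $y$
down to the nearest breakpoint $\underline y$ and replace \eqref{eq:round} by
\[
\psi_i(y)\le(1+\epsilon)^\gamma\psi_i(\underline y)
\le(1+\epsilon)^\gamma\ell(\underline y)\le(1+\epsilon)^\gamma\ell(y).
\]
The loss becomes $(1+\epsilon)^\gamma$, as in~\cite{IB19}.

The list $\mathcal F(L)$ was chosen for the brevity of its analysis, and faster
routines exist for the individual subproblems~\cite{FNS20,KSS21,PHWV21}. The
proof of Theorem~\ref{thm:main} uses only the guarantee satisfied by $X_J$. It
therefore applies unchanged to PLA with any other linear-cost routine, with
that routine's approximation factor and running time $T$.

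\section{Conclusions}

All the guarantees of PLA follow from the rounding inequality~\eqref{eq:round}
and the greedy inequality~\eqref{eq:greedy}. The first involves only the
concavity of the cost, and the second only the submodularity of the utility,
together with monotonicity and nonnegativity. The rank enters solely through
the number of subproblems. The argument thus does not address the question
in~\cite{IB19} of what can be achieved efficiently when the rank is
unrestricted.

\end{document}
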